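# A Short Proof of the Memory Improvement Theorem for Partially-Observed Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized finite-memory strategy for a partially-observed Markov decision process, together with an estimate of its value, determines a lower bound on performance. Platzman showed that the memory can be rebuilt, with any number of states, at no cost to this bound, provided that the new value vectors span a polytope lying between two given ones. We give a short proof of this theorem. It applies one observation about convex sets, first to a half-space and then to the successor memory states, one at a time. No intermediate strategy is constructed, and neither conditional state distributions nor linear programming duality are needed. The proof uses only the definitions, and it covers the discounted and undiscounted cases together.

---

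In a partially-observed Markov decision process (POMDP), an optimal decision may depend on everything the decision-maker (DM) has seen. Over a finite horizon, the optimal value is described by finitely many vectors [10], but their number may grow without limit with the horizon. Platzman [8] therefore confined the DM to a probabilistic automaton, and designed it by raising a lower bound on its performance. The central result of that paper, its Theorem 2, guarantees that the bound survives a change in the set of memory states. We call it the *memory improvement theorem*.

Later authors developed related design methods. Hansen [5] improves a deterministic automaton by adding, changing and deleting states. Poupart and Boutilier [9] improve the states of a probabilistic automaton by linear programming, and merge a dominated state into a mixture of the others. Bernstein, Amato, Hansen and Zilberstein [2] place these operations in a common framework. These methods start from the exact value of the current automaton, whereas Platzman's theorem allows an arbitrary estimate.

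We know of two routes to the theorem. The original one composes two stochastic matrices into a new strategy and computes the residual of that strategy. The other can be assembled from a lemma of Zhang and Zhang [11, Lemma 2]: if $H$ is the Bellman operator on functions of the state distribution, then $V\le V'\le HV$ implies $V'\le HV'$. This supplies a good action for each state distribution. A memory state, however, needs one mixture of actions that is good for all distributions at once, and so the minimax theorem must be invoked.

This paper retains the pattern of the Zhang–Zhang argument but avoids the passage to state distributions and back. To compare two sets of vectors at every state distribution is to ask which downward-closed half-spaces contain them. We ask instead which downward-closed *convex sets* contain them. The hypothesis answers this question just as readily, and the existence of the desired strategy is itself a containment of this kind. Nothing then remains to be constructed or dualized.

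Sections 1 and 2 define the model and the bound. The theorem is stated and proved in Section 3. Section 4 treats undiscounted performance, and Section 5 gives an example. Section 6 compares the proofs and records the sources of the ideas.

## 1. THE MODEL

### The POMDP

There are $N$ internal states, $K$ decisions and $L$ observations. Under decision $k$, the system passes from state $i$ to state $j$ and emits $\ell$ with probability $P_{ij}(\ell|k)$. Writing $\eta$ for the column of $N$ ones, we have

$$P(\ell|k)\ge 0,\qquad \sum_{\ell=1}^L P(\ell|k)\,\eta=\eta. \tag{1.1}$$

Inequalities between arrays are entrywise. The column $q(k)\in\mathbb R^N$ lists the expected immediate rewards under decision $k$. The discount factor satisfies $0\le\beta<1$, except in Section 4. State distributions are rows $\pi$, and $\Pi$ is the set of all of them.

### Strategies and Value Estimates

A DM with $M$ memory states chooses among *actions* $a=[k,m_1,\dots,m_L]$. Such an action means: take decision $k$, and move to memory state $m_\ell$ on observing $\ell$. A *strategy* $\phi$ assigns to each memory state $m$ a probability distribution $\phi^m$ on the actions.

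A *value estimate* is an arbitrary list $w=(w_1,\dots,w_M)$ of vectors in $\mathbb R^N$. Looking one step ahead from $w$, with an action or with a strategy, gives

$$y_a(w)=q(k)+\beta\sum_{\ell=1}^L P(\ell|k)\,w_{m_\ell}, \tag{1.2}$$

$$u_m(\phi,w)=\sum_a\phi^m_a\,y_a(w). \tag{1.3}$$

Let $W$, $Y(w)$ and $U(\phi,w)$ denote the sets of vectors $w_m$, $y_a(w)$ and $u_m(\phi,w)$, respectively. Primed symbols will refer to a second DM, with any number $M'\ge1$ of memory states.

## 2. THE PERFORMANCE BOUND

The least entry of the residual $u-w$ is

$$x_-(\phi,w)=\max\{c\mid w_m+c\eta\le u_m(\phi,w),\ \ m=1,\dots,M\}. \tag{2.1}$$

Define

$$\tilde v(\pi,w)=\max_m \pi w_m,\qquad \tilde J(w)=\min_{\pi\in\Pi}\tilde v(\pi,w), \tag{2.2}$$

$$J_-(\phi,w)=\tilde J(w)+(1-\beta)^{-1}x_-(\phi,w). \tag{2.3}$$

These are the quantities used in [8]. Both $x_-$ and $J_-$ are continuous in $\phi$, so their maxima over $\phi$ are attained.

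We recall why $J_-$ is a lower bound, following MacQueen [6], although the proof of the theorem will not use this fact. Let entry $i$ of $v_m(\phi)$ be the expected discounted reward from internal state $i$ and memory state $m$. The performance of $\phi$ is $J(\phi)=\tilde J(v(\phi))$. The map $u(\phi,\cdot)$ preserves order, and adding a constant $s$ to all entries of its argument adds $\beta s$ to all entries of its value. Hence its $t$-th iterate at $w$ satisfies

$$u^{(t)}_m\ \ge\ w_m+(1+\beta+\dots+\beta^{t-1})\,x_-(\phi,w)\,\eta. \tag{2.4}$$

The left side is the expected discounted reward over $t$ periods with terminal reward $w$, and it tends to $v_m(\phi)$. Thus $J(\phi)\ge J_-(\phi,w)$.

## 3. RESTRUCTURING THE MEMORY

### The Procedure

The theorem was devised for the following operation of [8], which gives each action in a chosen set $A^*$ a memory state of its own.

MEMORY IMPROVEMENT PROCEDURE:

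1. Place $y_a(w)$ in $W'$ for every $a\in A^*$.
2. For every $m$ with $\gamma_m=\sum_{a\notin A^*}\phi^m_a>0$, place $\gamma_m^{-1}\sum_{a\notin A^*}\phi^m_a\,y_a(w)$ in $W'$.
3. List $W'$ as $w'$. For each new memory state $n$, choose $\phi'^{\,n}$ to maximize the least entry of $u_n(\phi',w')-w'_n$.

**Lemma 1.** *The procedure produces a set $W'$ such that*

$$\operatorname{conv}U(\phi,w)\ \subseteq\ \operatorname{conv}W'\ \subseteq\ \operatorname{conv}Y(w). \tag{3.1}$$

*Proof.* Every vector placed in $W'$ is a mixture of elements of $Y(w)$. Grouping the terms $a\notin A^*$ in (1.3) exhibits $u_m(\phi,w)$ as a mixture of elements of $W'$. ∎

### The Theorem

**Definition 1.** A *lower convex set* is a convex set $C\subseteq\mathbb R^N$ such that $z\le z'\in C$ implies $z\in C$.

**Theorem 1** (Platzman [8, Theorem 2]). *If $w'$ is any value estimate satisfying (3.1), then*

$$J_-(\phi,w)\ \le\ \max_{\phi'}J_-(\phi',w').$$

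*Proof.* Let $c=x_-(\phi,w)$. Since $w_m+c\eta\le u_m(\phi,w)\in\operatorname{conv}W'$,

$$\text{every lower convex set that contains }W'\text{ contains }W+c\eta. \tag{3.2}$$

Applied to the half-space $\{z\mid\pi z\le\tilde v(\pi,w')\}$, this gives

$$\tilde v(\pi,w')\ \ge\ \tilde v(\pi,w)+c,\qquad \pi\in\Pi. \tag{3.3}$$

Now let $G$ be the lower convex set $\{z\mid z\le y\text{ for some }y\in\operatorname{conv}Y(w')\}$. For each decision $k$, the relation

$$q(k)+\beta\sum_{\ell=1}^L P(\ell|k)\,z_\ell\ \in\ G \tag{3.4}$$

holds for all $z_1,\dots,z_L\in W'$, by (1.2). If all but one of the $z_\ell$ are fixed, the values of the remaining one that satisfy (3.4) form a lower convex set, because $\beta P(\ell|k)\ge0$. So (3.2) allows us to change the range of $z_1$ from $W'$ to $W+c\eta$, then that of $z_2$, and so on through $z_L$. By (1.1), the result is $Y(w)+\beta c\eta\subseteq G$.

Since $G$ is convex and $W'\subseteq\operatorname{conv}Y(w)$, it follows that $W'+\beta c\eta\subseteq G$. That is, each $w'_n+\beta c\eta$ lies below a mixture of the vectors $y_a(w')$. Taking $\phi'^{\,n}$ to be that mixture, we obtain

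$$x_-(\phi',w')\ \ge\ \beta c. \tag{3.5}$$

By (3.3) and (3.5),

$$J_-(\phi',w')\ \ge\ \tilde J(w)+c+\frac{\beta c}{1-\beta}\ =\ J_-(\phi,w). \qquad ∎$$

**Corollary 1.** *For every choice of $A^*$, the memory improvement procedure yields $J_-(\phi',w')\ge J_-(\phi,w)$.*

*Proof.* The vector $u_n(\phi',w')$ depends on $\phi'$ only through $\phi'^{\,n}$. Step 3 therefore maximizes $x_-(\cdot,w')$, and with it $J_-(\cdot,w')$. Apply Lemma 1 and Theorem 1. ∎

*Remark.* The proof needs less than (3.1). It suffices that each $w_m+c\eta$ lie *below* a point of $\operatorname{conv}W'$, and that each $w'_n$ lie *below* a point of $\operatorname{conv}Y(w)$. The first condition gives (3.2), and the second gives $W'+\beta c\eta\subseteq G$ because $G$ is a lower convex set. In particular, a vector of $W'$ lying below a mixture of the others may be discarded before Step 3. Thus the reduction of [9] remains valid for the bound $J_-$ when values are only estimated.

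## 4. THE UNDISCOUNTED CASE

Let $\beta=1$. Dividing (2.4) by $t$ and letting $t\to\infty$ shows that the long-run average reward under $\phi$ is at least $x_-(\phi,w)$, from every internal state and memory state. This is the bound of Odoni's type [7] that replaces $J_-$ in [8, Section 5].

Only the last display in the proof of Theorem 1 requires $\beta<1$. At $\beta=1$, inequality (3.5) states that (3.1) implies

$$x_-(\phi,w)\ \le\ \max_{\phi'}x_-(\phi',w'). \tag{4.1}$$

So the procedure preserves the undiscounted bound as well. No limit in $\beta$ is taken, and nothing is assumed about recurrent classes.

## 5. NUMERICAL EXAMPLE

We use the unobserved two-state system from the introduction of [8], with $\beta=1/2$. Decision $k$ sends the system to state $k$, and a change of state earns 2. Writing columns horizontally, $q(1)=(0,2)$ and $q(2)=(2,0)$.

Start with one memory state, $w_1=(0,0)$, and let $\phi$ toss a fair coin between the decisions. Then

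$$Y(w)=\{(0,2),(2,0)\},\quad U(\phi,w)=\{(1,1)\},\quad c=1,\quad J_-(\phi,w)=2. \tag{5.1}$$

Four choices of $W'$ give the following results.

| $W'$ | Inclusions holding in (3.1) | $\tilde J(w')$ | $\max_{\phi'} x_-$ | $\max_{\phi'} J_-$ |
|---|---|---|---|---|
| $\{(1,1)\}$ | both | $1$ | $1/2$ | $2$ |
| $\{(0,2),(2,0)\}$ | both | $1$ | $1$ | $3$ |
| $\{(0,2)\}$ | right only | $0$ | $0$ | $0$ |
| $\{(1,1),(0,4)\}$ | left only | $1$ | $-3/2$ | $-2$ |

The first row attains equality in (3.3) and (3.5). In the second, the added memory state lets the DM alternate between the decisions, and the bound rises. The last two rows show that neither inclusion can simply be omitted.

## 6. CONCLUDING REMARKS

The proof in the appendix of [8] represents the two inclusions of (3.1) by stochastic matrices $\rho$ and $\psi$. It describes a DM who selects an old action by $\psi$ and then redraws the next memory state by $\rho$. Written as a distribution on actions, this strategy is

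$$\phi'^{\,n}_{[k,n_1,\dots,n_L]}=\sum_{m_1,\dots,m_L}\psi_{n,[k,m_1,\dots,m_L]}\prod_{\ell=1}^L\rho_{m_\ell,n_\ell}.$$

A third stochastic matrix $Q$, of size $NM'\times NM$, is then introduced, and the reader is left to verify that the new residual is $\beta Q$ times the old. The three matrices, the composite strategy and the residual identity are all absent from Section 3. What we give up is an explicit formula for $\phi'$, which the procedure does not use.

The route through [11] has a very short central lemma, but it needs three further steps to reach Theorem 1. One shifts $w$ and $w'$ so that $c=0$. One introduces the Bellman operator $H$ by Bayes' rule, and shows that it carries $\tilde v(\cdot,w)$ to $\max_a\pi y_a(w)$, as in [10]. Finally, one recovers a strategy by linear programming duality, as in (2.25)–(2.26) of [8]. Section 3 needs none of these steps. Its only tools are the definition of a convex hull and the fact that an order-preserving affine map pulls lower convex sets back to lower convex sets.

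The theorem and the estimates (3.3) and (3.5) are in substance Platzman's, and the ingredients of our proof have precedents. The monotonicity argument for an object lying between an estimate and its update is that of Zhang and Zhang [11], which is the closest earlier argument known to us. Domination by mixtures is used in [9] and [2]. Monotone operators on sets of payoff vectors are familiar from repeated games [1], and downward-closed convex sets play this role in games with several objectives [4]. Treating one summand at a time is a standard way to show that the convex hull of a sum of sets is the sum of their hulls, and incremental pruning [3] likewise handles the observations in turn. The contribution here is to notice that the single statement (3.2) delivers both terms of the bound, and the strategy along with them.

## REFERENCES

[1] Abreu, D., Pearce, D. and Stacchetti, E., 1990. "Toward a Theory of Discounted Repeated Games with Imperfect Monitoring," *Econometrica* 58, 1041–1063.

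[2] Bernstein, D.S., Amato, C., Hansen, E.A. and Zilberstein, S., 2009. "Policy Iteration for Decentralized Control of Markov Decision Processes," *J. Artif. Intell. Res.* 34, 89–132.

[3] Cassandra, A.R., Littman, M.L. and Zhang, N.L., 1997. "Incremental Pruning: A Simple, Fast, Exact Method for Partially Observable Markov Decision Processes," *Proc. 13th Conf. on Uncertainty in Artificial Intelligence*, 54–61.

[4] Chen, T., Forejt, V., Kwiatkowska, M., Simaitis, A. and Wiltsche, C., 2013. "On Stochastic Games with Multiple Objectives," *Proc. MFCS 2013*; also Report RR-13-06, Department of Computer Science, University of Oxford.

[5] Hansen, E.A., 1998. "Solving POMDPs by Searching in Policy Space," *Proc. 14th Conf. on Uncertainty in Artificial Intelligence*, 211–219.

[6] MacQueen, J.B., 1966. "A Modified Dynamic Programming Method for Markovian Decision Problems," *J. Math. Anal. Appl.* 14, 38–43.

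[7] Odoni, A.R., 1969. "On Finding the Maximal Gain for Markov Decision Processes," *Opns. Res.* 17, 857–860.

[8] Platzman, L.K., 1981. "A Feasible Computational Approach to Infinite-Horizon Partially-Observed Markov Decision Problems," School of Industrial and Systems Engineering, Georgia Institute of Technology, Atlanta.

[9] Poupart, P. and Boutilier, C., 2003. "Bounded Finite State Controllers," *Advances in Neural Information Processing Systems* 16, 823–830.

[10] Smallwood, R.D. and Sondik, E.J., 1973. "The Optimal Control of Partially Observable Markov Processes over a Finite Horizon," *Opns. Res.* 21, 1071–1088.

[11] Zhang, N.L. and Zhang, W., 2001. "Speeding Up the Convergence of Value Iteration in Partially Observable Markov Decision Processes," *J. Artif. Intell. Res.* 14, 29–51.
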